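# Subexponential Smoothing Methods for Approximating Sparse $P_0$ Linear Variational Inequalities on a Box

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing Newton methods converge globally for linear variational inequalities with a $P_0$ matrix and finite bounds. The general complexity bounds available for this class either contain a condition number of the matrix or are exponential in the dimension $n$. We remove both features for approximate solutions of sparse problems. Let the box be $[0,1]^n$, and let the matrix have entries in $[-1,1]$ and at most $d$ nonzeros in each row, in an arbitrary pattern. We give a smoothing method which reduces all but a fraction $\eta$ of the components of the natural residual to $\varepsilon$ in $(n/\varepsilon)^{O(d\eta^{-1}\log^2n)}$ arithmetic operations. If $\varepsilon$ and the moduli of the nonzero entries are at least $1/\mathrm{poly}(n)$, a hybrid bisection-smoothing method reduces every component to $\varepsilon$ in $\exp(O(\sqrt{dn}\,\log^2n))$ operations. Both bounds come from a property of all $P_0$ matrices, sparse or dense: a smoothing Jacobian can be very ill conditioned only if the matrix has an off-diagonal block of small numerical rank.

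**Key words.** smoothing approximation, variational inequalities, $P_0$ matrix, sparse matrix, subexponential complexity.

**AMS subject classifications.** 65H10, 90C33, 90C60.

**Abbreviated title.** Subexponential Smoothing Methods for Sparse LVI.

## 1 Introduction

Let $M$ be an $n\times n$ matrix, $n\ge2$, and let $q\in\Re^n$. We study the linear variational inequality problem (LVI) of finding $x\in[0,1]^n$ such that

$$(y-x)^T(Mx+q)\ge0\qquad\text{for all } y\in[0,1]^n.$$

Its solutions are the zeros of the natural residual

$$F(x):=x-\mathrm{mid}(0,e,\,x-Mx-q).\tag{1.1}$$

Throughout the paper we make the following assumption.

**A1.** $M$ is a $P_0$ matrix, that is, all its principal minors are nonnegative, and $|M_{ij}|\le1$ for all $i,j$.

A $P_0$ problem on any bounded box takes this form after a shift of the variables and a positive scaling of the rows and columns. We measure accuracy after this scaling. A point $x\in[0,1]^n$ is an *$\varepsilon$-solution* if $\|F(x)\|_\infty\le\varepsilon$. In that case $x-F(x)$ solves exactly the LVI with constant term $q+(M-I)F(x)$, which is within $(n+1)\varepsilon$ of $q$ in each component.

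Chen and Ye [3] combined Newton steps with the smooth approximations of Gabriel and Moré [8]. For densities with full support, their method drives $F$ to zero on every problem satisfying A1. Their analysis does not say how much work is needed to reach a given accuracy.

Later bounds for such problems are of two kinds. The first kind requires monotonicity or contains a condition number. Dai, Diao, Liu and Zhang [4] gave a polynomial smoothing Newton method for symmetric cone programs. Burke and Xu [2] analyzed a smoothing method for the $P$-matrix linear complementarity problem (LCP) in terms of a constant of the matrix. The interior-point bounds of Kojima, Megiddo, Noma and Yoshise [10] are linear in the handicap of $M$. E.-Nagy and Végh [5] optimized the handicap over row scalings, and Ma, Végh and Vladu [12] reduced the dependence to a square root. These condition numbers can be exponential in $n$, and they need not be finite for a $P_0$ matrix.

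The second kind is combinatorial. For the $P$-matrix LCP there is a deterministic bound $O(1.61^n)$ [17] and a randomized bound $O(1.4143^n)$ [6]. Polynomial bounds are known for special patterns, such as tridiagonal and Hessenberg matrices [9]. We know of no earlier subexponential bound for $P_0$ matrices with an arbitrary sparse pattern, even at fixed accuracy.

We call $M$ *$d$-sparse*, where $d\ge1$, if every square submatrix of order $\nu$ has at most $d\nu$ nonzero entries. This holds when each row, or each column, has at most $d$ nonzeros. It places no restriction on bandwidth or treewidth. Under A1 we will prove three bounds on the number of arithmetic operations.

1. If $M$ is $d$-sparse, then $(n/\varepsilon)^{O(d\eta^{-1}\log^2n)}$ operations give a point $x\in[0,1]^n$ with $|F_i(x)|\le\varepsilon$ for all but $\eta n$ indices (Theorem 3.1). For fixed $d$ and $\eta$ this is quasi-polynomial.

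2. If $M$ is $d$-sparse and its nonzero entries have modulus at least $\gamma$, then
$$\exp\Big(O\Big(\sqrt{dn\log(n/(\varepsilon\gamma))}\;\log^{3/2}n\Big)\Big)$$
operations give an $\varepsilon$-solution (Theorem 3.2).

3. If no off-diagonal block of $M$ has small numerical rank, in the sense of (3.3), then damped Newton steps on one smooth equation give an $\varepsilon$-solution in quasi-polynomially many operations (Corollary 3.1). Here $M$ may be dense.

The first two bounds are not expected to hold without the $P_0$ property. Each gate of a generalized circuit can be written as one row of (1.1) with at most three nonzeros. Hence finding an $\varepsilon$-solution for a general $3$-sparse matrix is PPAD-hard at some fixed $\varepsilon$, by a theorem of Rubinstein [14]. A recent preprint [13] extends this hardness, by a quasilinear reduction, to points which may violate a fixed fraction of the gates.

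Our main tool is Theorem 2.1. A large entry of the inverse Jacobian means that one variable is very sensitive to one equation. The $P_0$ property then forces the influence in the opposite direction to be very weak. We deduce that the indices can be split into two groups so that the equations of the first depend on the variables of the second through a block of small numerical rank. For a sparse matrix, fixing a few variables removes this dependence. Thus the Newton iteration either makes progress or shows how to split the problem.

Several ingredients are taken from earlier work. The proof of Theorem 2.1 starts from Rump's bound on cycle products [15], which Ma, Végh and Vladu [12] applied to interior-point Newton matrices in order to choose a local norm. We combine it with the region-growing argument of Leighton and Rao [11] and an approximate version of the nullity theorem [7]. Deleting a small part of an instance until the remaining pieces are easy is a strategy used for unique games by Trevisan [18] and by Arora, Barak and Steurer [1]. Nested bisection is familiar from fixed point computation [6, 16].

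We use the following notation. Let $N=\{1,\dots,n\}$, let $e$ be the vector of ones, and let mid be the componentwise median. The submatrix of $M$ with rows in $A$ and columns in $C$ is $M_{AC}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\log$ for the logarithm to base 2. The number of singular values of a matrix $Q$ that are at least $\gamma$ is denoted by $\mathrm{rank}_\gamma Q$. Arithmetic operations include comparisons and square roots. All constants in $O(\cdot)$ are absolute.

## 2 Smoothing approximations

We may assume that $|q_i|\le n+1$ for all $i$. Indeed, if $q_i\ge n+1$, then the $i$-th median in (1.1) is $0$ on the whole box, and if $q_i\le-n-1$ it is $1$. So truncating $q$ does not change $F$ on the box.

Fix $\varepsilon\in(0,1]$ and put

$$\mu=\frac\varepsilon4,\qquad \omega=\frac{\mu^2}{256n^3},\qquad\Omega=[-1,2]^n.$$

We approximate $\mathrm{mid}(0,1,t)$ by the Chen-Harker-Kanzow-Smale function for two bounds, called S2 in [3]:

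$$p(t)=\tfrac12\Big(\sqrt{t^2+4\mu^2}-\sqrt{(t-1)^2+4\mu^2}+1\Big).$$

With a regularization term included, the smooth approximation of $F$ is

$$f_i(x)=x_i-p(z_i(x)),\qquad z(x)=x-(M+\mu I)x-q.\tag{2.1}$$

For a diagonal matrix $D$ with diagonal entries in $[0,1]$, define

$$B(D)=\mu I+(1-\mu)(I-D)+DM.$$

**Proposition 2.1** *The function $f$ has the following properties.*

*(i) For all $x\in\Re^n$, $0<x_i-f_i(x)<1$. For $x\in[0,1]^n$, $|F_i(x)-f_i(x)|\le2\mu$.*

*(ii) $f'(x)=B(D)$ with $D_{ii}=p'(z_i(x))$, and $\omega\le D_{ii}\le1$ if $x\in\Omega$. For any $x,y\in\Re^n$ there is a diagonal $D$ with entries in $[0,1]$ such that $f(x)-f(y)=B(D)(x-y)$.*

*(iii) For all $x,h\in\Re^n$,*
$$\|f(x+h)-f(x)-f'(x)h\|_\infty\le\frac{n^2}{2\mu}\|h\|_\infty^2.$$

*(iv) If $B$ is a principal submatrix of some $B(D)$, then $B-\mu I$ is a $P_0$ matrix, and*
$$\|B\|\le2n,\qquad\|B\|_\infty\le2n,\qquad\|B^{-1}\|_\infty\le n(2n/\mu)^n.$$

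**Proof:** Differentiation gives

$$p'(t)=\int_{t-1}^t\rho(s)\,ds,\qquad\rho(s)=\frac{2\mu^2}{(s^2+4\mu^2)^{3/2}}.$$

The function $\rho$ is a positive probability density with maximum $1/(4\mu)$. Hence $0<p'<1$ and $|p''|\le1/(4\mu)$.

(i) The function $p$ increases strictly from $0$ to $1$. We have $\mathrm{mid}(0,1,t)=\frac12(|t|-|t-1|+1)$ and $0<\sqrt{t^2+4\mu^2}-|t|\le2\mu$. Thus $|p(t)-\mathrm{mid}(0,1,t)|\le\mu$. On the box, the regularization changes the argument of the median by at most $\mu$.

(ii) The two formulas follow from the chain rule and from the mean value theorem for $p$. If $x\in\Omega$, then $|z_i(x)|\le3n+3\le6n$. Every $s\in[z_i(x)-1,z_i(x)]$ therefore satisfies $s^2+4\mu^2\le64n^2$, and so $\rho(s)\ge\omega$.

(iii) We have $|z_i(x+h)-z_i(x)|\le2n\|h\|_\infty$. Apply Taylor's theorem to $p$.

(iv) The $P_0$ property is preserved by nonnegative row scaling, by addition of a nonnegative diagonal matrix, and by passage to a principal submatrix. So $B-\mu I$ is a $P_0$ matrix. The matrix $B(D)$ is the sum of $DM$ and a diagonal matrix with entries in $[\mu,1]$, which gives the first two norm bounds. If $B$ has order $m$, expanding $\det((B-\mu I)+\mu I)$ in principal minors gives $\det B\ge\mu^m$. Each cofactor has modulus at most $(2n)^{m-1}$, and the last bound follows. ∎

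The bound on $B^{-1}$ in (iv) is exponential, and Example 4.1 shows that exponential growth does occur. Products of entries around a cycle are much more restricted.

For a real square matrix $W$, let $\rho_0(W)$ be the largest modulus of a real eigenvalue of $\Sigma W$, as $\Sigma$ ranges over the diagonal matrices with diagonal entries $\pm1$. Rump [15, Theorem 5.5] proved that, for any $k\ge1$ distinct indices $i_1,\dots,i_k$,

$$|W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ki_1}|^{1/k}\le(3+2\sqrt2)\,\rho_0(W).\tag{2.2}$$

See also [12, Theorem 2.10]. The next proposition follows from (2.2) by the argument of [12, Lemma 2.8].

**Proposition 2.2** *Let $B-\mu I$ be a $P_0$ matrix and $W=B^{-1}$. For any $k\ge1$ distinct indices,*

$$|W_{i_1i_2}W_{i_2i_3}\cdots W_{i_ki_1}|\le(6/\mu)^k.$$

**Proof:** Suppose that $\Sigma Wv=\lambda v$, where $v\ne0$, $\lambda$ is real and $|\lambda|>1/\mu$. Then $(B-\Sigma/\lambda)Wv=0$. But $B-\Sigma/\lambda$ is a $P_0$ matrix plus a positive diagonal matrix, so it is nonsingular. This contradiction shows that $\rho_0(W)\le1/\mu$. Now use (2.2). ∎

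Given $\gamma,\phi\in(0,1]$, we define

$$R=\Big\lceil\frac{\log n}{\phi}\Big\rceil,\qquad\theta=\frac{\omega\gamma}{16n^3},\qquad\beta=n\Big(\frac6{\mu\theta}\Big)^{2R+1}.\tag{2.3}$$

Note that

$$\beta=\big(n/(\varepsilon\gamma)\big)^{O(\phi^{-1}\log n)}.\tag{2.4}$$

The following theorem does not assume sparsity.

**Theorem 2.1** *Suppose that A1 holds. Let $x\in\Omega$, let $S\subseteq N$ be nonempty, and let $B=f'(x)_{SS}$. If $\|B^{-1}\|_\infty>\beta$, then $S$ has a partition into nonempty sets $A$ and $\bar A$ such that*

$$\mathrm{rank}_\gamma M_{A\bar A}\le\phi\min\{|A|,|\bar A|\}.\tag{2.5}$$

*The partition can be found from $B^{-1}$ by a breadth-first search.*

**Proof:** Let $W=B^{-1}$ and $K=6/(\mu\theta)$. There are $a,b\in S$ with $|W_{ba}|>K^{2R+1}$. Proposition 2.2 with $k=1$ shows that $a\ne b$. Form a directed graph on $S$ with an arc from $j$ to $i$ whenever $i\neq j$ and $|W_{ij}|\ge\theta$.

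*Step 1. No path from $b$ to $a$ has at most $2R$ arcs.*

Otherwise there is such a path $b=j_0,j_1,\dots,j_t=a$ with distinct vertices. Since $\theta\le1\le K$ and $t\le 2R$,

$$|W_{ba}W_{j_tj_{t-1}}\cdots W_{j_1j_0}|>K^{2R+1}\theta^t\ge(K\theta)^{t+1}=(6/\mu)^{t+1}.$$

This contradicts Proposition 2.2.

*Step 2. Some layer of the graph is thin.*

Let $C_r$ be the set of vertices reachable from $b$ by at most $r$ arcs. For $0\le r\le2R-1$ put

$$Y_r=C_{r+1}\setminus C_r,\qquad A_r=S\setminus C_{r+1}.$$

Then $b\in C_r$, and $a\in A_r$ by Step 1. We claim that some $r$ satisfies

$$|Y_r|\le\phi\min\{|A_r|,|C_r|\}.\tag{2.6}$$

Suppose that none does. The sets $C_r$ increase, the sets $A_r$ decrease, and $(1+\phi)^R\ge2^{\phi R}\ge n$.

If $|C_{R-1}|\le|A_{R-1}|$, then $|C_{r+1}|>(1+\phi)|C_r|$ for $0\le r\le R-1$. This gives $|C_R|>n$.

If $|C_{R-1}|>|A_{R-1}|$, then $|A_{r-1}|=|A_r|+|Y_r|>(1+\phi)|A_r|$ for $R\le r\le2R-1$. This gives $|A_{R-1}|>n$.

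Both cases are impossible, so the claim holds. Fix such an $r$, and write $A,Y,C$ for $A_r,Y_r,C_r$. Let $\bar A=Y\cup C$. By construction,

$$|W_{ij}|<\theta\qquad\text{for } i\in A,\ j\in C.\tag{2.7}$$

*Step 3. The thin layer bounds the rank of $M_{A\bar A}$.*

Let $u\in\Re^S$ vanish outside $C$, and let $v=Wu$. By (2.7) and Proposition 2.1(iv),

$$\|v_A\|\le n\theta\|u\|=n\theta\|Bv\|\le2n^2\theta\|v\|=\frac{\omega\gamma}{8n}\|v\|.$$

It follows that

$$\|v\|\le2\|v_{\bar A}\|\qquad\text{and}\qquad\|v_A\|\le\frac{\omega\gamma}{4n}\|v_{\bar A}\|.\tag{2.8}$$

The first inequality shows that the linear map $u\mapsto v_{\bar A}$ is injective. Its image is therefore a subspace $V\subseteq\Re^{\bar A}$ of dimension $|C|$, that is, of codimension $|Y|$.

Now $(Bv)_A=u_A=0$. Moreover $B_{A\bar A}=D_{AA}M_{A\bar A}$, where $D_{ii}\ge\omega$ by Proposition 2.1(ii). Using the second inequality in (2.8), we obtain

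$$\omega\|M_{A\bar A}v_{\bar A}\|\le\|B_{A\bar A}v_{\bar A}\|=\|B_{AA}v_A\|\le2n\|v_A\|\le\frac{\omega\gamma}2\|v_{\bar A}\|.$$

Thus $M_{A\bar A}$ has norm at most $\gamma/2$ on $V$. By the Courant-Fischer theorem, $\mathrm{rank}_\gamma M_{A\bar A}\le|Y|$. Together with (2.6), this proves (2.5). ∎

Smoothing enters through the inequality $D_{ii}\ge\omega$. It turns information about the Jacobian at one point into information about $M$, which is valid at every point. A generalized Jacobian of $F$ may have $D_{ii}=0$, and it then carries no information about the $i$-th row of $M$.

For sparse matrices, small numerical rank has a combinatorial consequence.

**Proposition 2.3** *Let $M$ be $d$-sparse and let $A,\bar A\subseteq N$ be disjoint. There is a set $Z\subseteq A\cup\bar A$ with $|Z|\le2d\,\mathrm{rank}_\gamma M_{A\bar A}$ such that*

$$|M_{ij}|<\gamma\qquad\text{for } i\in A\setminus Z,\ j\in\bar A\setminus Z.\tag{2.9}$$

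*A smallest set $Z$ satisfying (2.9) can be found in $O(n^3)$ operations.*

**Proof:** Join $i\in A$ to $j\in\bar A$ when $|M_{ij}|\ge\gamma$. Condition (2.9) says that $Z$ is a vertex cover of this bipartite graph. Let $(i_t,j_t)$, $t=1,\dots,\nu$, be a maximum matching. By König's theorem, a smallest cover has $\nu$ elements, and it can be computed from the matching. We may suppose that $\nu\ge1$.

The submatrix with rows $i_1,\dots,i_\nu$ and columns $j_1,\dots,j_\nu$ has at most $(d-1)\nu$ nonzero entries off its diagonal. Call $t\neq t'$ adjacent if $M_{i_tj_{t'}}\ne0$ or $M_{i_{t'}j_t}\ne0$. This graph has average degree at most $2(d-1)$. By Turán's theorem it has an independent set of size at least $\nu/(2d-1)$.

That set determines a diagonal submatrix of $M_{A\bar A}$ whose diagonal entries have modulus at least $\gamma$. Passing to a submatrix cannot increase any singular value. Hence $\mathrm{rank}_\gamma M_{A\bar A}\ge\nu/(2d-1)$. ∎

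## 3 Algorithms and complexity

Our methods maintain a partition of $N$ into a set $X$ of *fixed* indices and an ordered list of nonempty *blocks* $S_1,\dots,S_m$, such that

$$|M_{ij}|<\gamma\qquad\text{whenever } i\in S_k,\ j\in S_{k'},\ k<k'.\tag{3.1}$$

Initially $X=\emptyset$ and $N$ is the only block. The following algorithm makes one pass through the blocks. It either returns a point or refines the partition.

**Algorithm 3.1** *Given $\gamma,\phi,\sigma\in(0,1]$, the current partition, and values $x_i\in[0,1]$ for $i\in X$. Let $\beta$ be defined by (2.3) and let $\alpha=\mu/(n\beta)^2$. Set $x_i=0$ for $i\notin X$.*

*For $S=S_1,\dots,S_m$ in this order:*

1. *If $\|f_S(x)\|_\infty\le\sigma$, proceed to the next block. Otherwise let $B=f'(x)_{SS}$.*

2. *If $\|B^{-1}\|_\infty\le\beta$, replace $x_S$ by $x_S-\alpha B^{-1}f_S(x)$ and go to Step 1.*

3. *If $\|B^{-1}\|_\infty>\beta$, split $S$ as follows.*

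   *3.1 Find a partition $S=A\cup\bar A$ as in Theorem 2.1, and a smallest set $Z$ satisfying (2.9).*

   *3.2 Add $Z$ to $X$. Replace $S$ in the list by $A\setminus Z$ followed by $\bar A\setminus Z$, omitting empty sets.*

   *3.3 Stop and report a split.*

*If all blocks have been processed, return $x$.*

**Lemma 3.1** *Algorithm 3.1 is well defined, its iterates remain in $\Omega$, and it takes at most $\lceil2\alpha^{-1}\ln(1/\sigma)\rceil$ Newton steps in each block. A returned point lies in $[-\sigma,1+\sigma]^n$.*

**Proof:** When work on a block $S$ begins, $x_S=0$. Hence $\|f_S(x)\|_\infty<1$ by Proposition 2.1(i).

Consider a step from $x$ to $x^+$ with $r:=\|f_S(x)\|_\infty\le1$. Then $\|x^+-x\|_\infty\le\alpha\beta r$, and Proposition 2.1(iii) gives

$$\|f_S(x^+)\|_\infty\le(1-\alpha)r+\frac{n^2}{2\mu}\alpha^2\beta^2r^2\le\Big(1-\frac\alpha2\Big)r.\tag{3.2}$$

This proves the bound on the number of steps.

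By Proposition 2.1(i), the distance from $x_i$ to $[0,1]$ is at most $|f_i(x)|$. So the variables of the current block stay in $[-1,2]$, and they lie in $[-\sigma,1+\sigma]$ when the block is finished. They are not changed afterwards. In particular $x\in\Omega$ whenever Step 3 is reached, and Theorem 2.1 applies. ∎

**Lemma 3.2** *Consider any sequence of calls of Algorithm 3.1 with the same $\gamma$ and $\phi$, beginning with the initial partition. Then (3.1) always holds, and there are at most $n-1$ splits. If $M$ is $d$-sparse, then at all times*

$$|X|\le2d\phi\,n\log n.$$

**Proof:** A split preserves (3.1) because of (2.9). Each of the nonempty sets $A$ and $\bar A$ either gives a new block or adds an index to $X$. So each split increases $m+|X|$. This number is initially $1$ and never exceeds $n$.

If $M$ is $d$-sparse, Theorem 2.1 and Proposition 2.3 give

$$|Z|\le2d\phi\min\{|A|,|\bar A|\}.$$

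Charge $2d\phi$ to each index in the smaller of $A$ and $\bar A$. A charged index either enters $X$ or passes to a block of at most half the previous size. Since a block with one element is never split, each index is charged at most $\log n$ times. Summing the charges gives the bound. ∎

**Theorem 3.1** *Suppose that A1 holds and $M$ is $d$-sparse. For any $q\in\Re^n$ and $\varepsilon,\eta\in(0,1]$, one can find in*

$$(n/\varepsilon)^{O(d\eta^{-1}\log^2n)}$$

*arithmetic operations a point $\bar x\in[0,1]^n$ such that $|F_i(\bar x)|\le\varepsilon$ for all but at most $\eta n$ indices $i$. This point satisfies $\|F(\bar x)\|^2\le(\varepsilon^2+\eta)n$.*

**Proof:** Choose

$$\gamma=\frac\mu{2n},\qquad\phi=\frac\eta{2d\log n},\qquad\sigma=\frac\mu{3n}.$$

Call Algorithm 3.1 with $x_X=0$ until it returns a point $x$. By Lemma 3.2, this takes at most $n$ calls, and $|X|\le\eta n$. Let $\bar x=\mathrm{mid}(0,e,x)$. By Lemma 3.1, $\|\bar x-x\|_\infty\le\sigma$.

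Let $i\in S_k$. When this block was finished, $|f_i|\le\sigma$. After that time only variables of later blocks changed, each by at most $2$ in total. By (3.1), $z_i$ changed by at most $2n\gamma=\mu$. Since $0<p'<1$, we have $|f_i(x)|\le\sigma+\mu$. Proposition 2.1 now yields

$$|F_i(\bar x)|\le2\mu+|f_i(x)|+2n\|\bar x-x\|_\infty\le3\mu+(2n+1)\sigma\le\varepsilon.$$

For $i\in X$ we have $|F_i(\bar x)|\le1$, since both terms in (1.1) lie in $[0,1]$. This gives the bound on $\|F(\bar x)\|^2$.

A Newton step or a split costs $O(n^3)$ operations. The total count follows from Lemma 3.1 and (2.4). ∎

If a split is impossible, sparsity is not needed and no index is lost.

**Corollary 3.1** *Suppose that A1 holds and that, for some $\gamma,\phi\in(0,1]$,*

$$\mathrm{rank}_\gamma M_{A,N\setminus A}>\phi\min\{|A|,n-|A|\}\qquad\text{for all }\emptyset\ne A\subsetneq N.\tag{3.3}$$

*Then for any $q$ and $\varepsilon\in(0,1]$, one call of Algorithm 3.1, followed by projection onto the box, gives an $\varepsilon$-solution in $(n/(\varepsilon\gamma))^{O(\phi^{-1}\log n)}$ arithmetic operations.*

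**Proof:** Take $\sigma=\mu/(3n)$. By (3.3) and Theorem 2.1, the initial block $N$ is never split. The returned point satisfies $\|f(x)\|_\infty\le\sigma$. Its projection $\bar x$ satisfies $\|F(\bar x)\|_\infty\le2\mu+(2n+1)\sigma\le\varepsilon$. The count follows from Lemma 3.1 and (2.4). ∎

We now enforce the equations indexed by $X$ as well. For this we use a further assumption.

**A2.** Every nonzero entry of $M$ has modulus at least $\gamma$, where $\gamma\in(0,1]$.

Under A2, the entries in (3.1) are zero. Later blocks then have no effect on the equations of earlier blocks. Hence a point returned by Algorithm 3.1 satisfies

$$|f_i(x)|\le\sigma\qquad\text{for all } i\notin X.\tag{3.4}$$

Write $X=\{c_1,\dots,c_s\}$, and let

$$T_j=(N\setminus X)\cup\{c_1,\dots,c_j\},\qquad j=0,\dots,s.$$

**Algorithm 3.2** *Level $j$ is given values in $[0,1]$ for the variables $c_{j+1},\dots,c_s$. Level $0$ is Algorithm 3.1. For $j\ge1$, let $c=c_j$ and perform the following steps.*

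1. *Call level $j-1$ with $x_c=0$ to obtain $x^-$, and with $x_c=1$ to obtain $x^+$.*

2. *If $x_c^+-x_c^-\le\sigma$, return $x^+$.*

3. *Call level $j-1$ with $x_c=(x_c^-+x_c^+)/2$ to obtain $x$. If $f_c(x)\le0$, replace $x^-$ by $x$. Otherwise replace $x^+$ by $x$. Go to Step 2.*

*The algorithm runs level $s$. Whenever a split is reported, it abandons all levels and starts again with the new partition.*

**Lemma 3.3** *Suppose that A1 and A2 hold, and let $\Gamma=6n^2(2n/\mu)^n$. A point $x$ returned by level $j$ satisfies*

$$|f_i(x)|\le\Gamma^j\sigma\qquad\text{for all } i\in T_j.$$

**Proof:** For $j=0$ this is (3.4). Let $j\ge1$ and assume the statement for $j-1$. Put $T=T_{j-1}$, $c=c_j$ and $\sigma'=\Gamma^{j-1}\sigma$.

By Proposition 2.1(i), $f_c(x)<0$ whenever $x_c=0$, and $f_c(x)>0$ whenever $x_c=1$. Thus

$$f_c(x^-)\le0<f_c(x^+)\tag{3.5}$$

holds after Step 1, and Step 3 preserves it.

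Let $h=x^+-x^-$ at termination. Then $|h_c|\le\sigma'$, and $h$ vanishes outside $T_j$. By Proposition 2.1(ii), $f(x^+)-f(x^-)=Bh$ for some $B=B(D)$. If $T\ne\emptyset$, then

$$B_{TT}h_T=f_T(x^+)-f_T(x^-)-B_{Tc}h_c.$$

The off-diagonal entries of $B$ have modulus at most $1$. By the induction hypothesis, each component of the right-hand side therefore has modulus at most $3\sigma'$. Proposition 2.1(iv) gives

$$\|h\|_\infty\le3n(2n/\mu)^n\sigma',$$

and this inequality is trivial if $T=\emptyset$. From (3.5) we obtain

$$0<f_c(x^+)\le f_c(x^+)-f_c(x^-)\le2n\|h\|_\infty\le\Gamma\sigma'.$$

For $i\in T$, the induction hypothesis gives $|f_i(x^+)|\le\sigma'\le\Gamma\sigma'$. ∎

Although $\Gamma$ is exponentially large, only its logarithm enters the operation count.

**Theorem 3.2** *Suppose that A1 and A2 hold and $M$ is $d$-sparse. Let $q\in\Re^n$, $\varepsilon\in(0,1]$ and $L=\log(n/(\varepsilon\gamma))$. Then an $\varepsilon$-solution can be found deterministically in*

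$$\exp\Big(O\big(\sqrt{dnL}\,\log^{3/2}n\big)\Big)$$

*arithmetic operations. In particular, if $1/\varepsilon$ and $1/\gamma$ are bounded by a fixed polynomial in $n$, the exponent is at most a constant times $\sqrt{dn}\,\log^2n$.*

**Proof:** Let

$$\eta=\sqrt{\frac{dL\log n}{n}}.$$

*Case 1: $\eta\le1$.* Run Algorithm 3.2 with

$$\phi=\frac\eta{2d\log n},\qquad\sigma=\frac{\mu}{3n\,\Gamma^n}.$$

By Lemma 3.2, there are at most $n-1$ restarts, and $s\le\eta n$ throughout. By Lemma 3.3, the final point satisfies $\|f(x)\|_\infty\le\mu/(3n)$. By Proposition 2.1(i), its projection $\bar x$ onto the box satisfies $\|\bar x-x\|_\infty\le\mu/(3n)$. Hence

$$\|F(\bar x)\|_\infty\le2\mu+(2n+1)\frac\mu{3n}\le\varepsilon.$$

It remains to count the operations. Since $\eta\le1$, we have $L\le n$, and so $\log(1/\sigma)=O(n^2L)=O(n^3)$. Each level calls the level below it at most $2+\lceil\log(1/\sigma)\rceil$ times. Thus Algorithm 3.1 is called $\exp(O(\eta n\log n))$ times in all. By Lemma 3.1 and (2.4), each call costs $\exp(O(dL\eta^{-1}\log^2n))$ operations. Our choice of $\eta$ gives

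$$\eta n\log n=dL\eta^{-1}\log^2n=\sqrt{dnL}\,\log^{3/2}n,$$

which proves the bound in this case.

*Case 2: $\eta>1$.* The LVI with matrix $M+\mu I$ has a solution $x$, because the box is compact. For each $i$, one of the equations

$$x_i=0,\qquad x_i=1,\qquad((M+\mu I)x+q)_i=0$$

holds. Each of the $3^n$ resulting linear systems is nonsingular, since $M+\mu I$ is a $P$-matrix. Solving them all finds $x$, and $\|F(x)\|_\infty\le\mu$. The cost is $\exp(O(n))$, which is within the stated bound because $n<\eta n=\sqrt{dnL\log n}$. ∎

**Remark 3.1** The handicap of $M$ appears in none of these bounds, and no nonsingularity or strict complementarity is assumed at a solution. No separator of the sparsity graph has to be supplied. The set $X$ is discovered from the Jacobians met during the iteration.

## 4 Examples

We give two analytic examples of the mechanism behind Theorem 2.1. We have not made numerical experiments, and the step length $\alpha$ is intended only for the worst-case analysis. In both examples we take $D=tI$, so that

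$$B(D)=aI+tM,\qquad a=1-(1-\mu)t.$$

**Example 4.1** *(An open chain)* Let $M_{i+1,i}=1$ for $1\le i<n$, and let all other entries be zero. Let $q=-(M+\mu I)e/2$ and $\varepsilon\le1/2$.

Then $f(e/2)=0$, and $f'(e/2)=aI+tM$ with $t=(1+16\mu^2)^{-1/2}$. Here $t\ge1-\mu\ge1/2$ and $a\le2\mu$. Hence

$$\big|(f'(e/2)^{-1})_{n1}\big|=\frac{t^{n-1}}{a^n}\ge\varepsilon^{-(n-1)}.$$

So smoothing and regularization do not prevent exponential ill conditioning, even when $d=1$. In agreement with Theorem 2.1, the matrix splits: $M_{A,N\setminus A}=0$ for $A=\{1,\dots,k\}$.

**Example 4.2** *(A closed chain)* Add the entry $M_{1n}=(-1)^{n-1}$ to the matrix of Example 4.1.

All proper principal minors vanish and $\det M=1$, so A1 still holds. For every $t\in[0,1]$, the entries of $(aI+tM)^{-1}$ have moduli

$$\frac{a^{n-1-j}\,t^j}{a^n+t^n}\le\frac1{\max\{a,t\}}\le2,\qquad j=0,\dots,n-1.$$

One entry leading back from the end of the chain has removed the exponential growth. If this entry has the opposite sign, then $M$ is not a $P_0$ matrix, and $aI+tM$ is singular at $t=1/(2-\mu)$.

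**Remark 4.1** We have not decided whether an $\varepsilon$-solution can be found in time polynomial in $n$ and $1/\varepsilon$ under A1 alone. For a dense matrix, Theorem 2.1 still gives a block of small numerical rank, but fixing a few variables need not remove that block. Also, Theorem 3.2 improves on enumeration only when $dL\log^3n$ is small compared with $n$. It therefore gives no subexponential bound for the exact solution of a $P$-matrix LCP, where exponentially small $\varepsilon$ may be needed.
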